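\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newcommand{\Id}{\textnormal{Id}}
\newcommand{\disc}{\textnormal{disc}}
\newcommand{\odisc}{\textnormal{o-disc}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hc}{\mathcal{H}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{Optimal Bounds for Output-Side Unsupervised Domain Adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In output-side domain adaptation, a learner sees labeled source data and only the outputs of the target domain. Galanti and Wolf bounded the target risk by a discrepancy and six risk terms. Their bound needs Lipschitz classes, is small only when the ideal classifier is nearly invertible, and assumes exact knowledge of the output distribution. We remove all three restrictions. We first identify the smallest valid bound for a given unmeasurable term, and show that it implies theirs. We then prove that this bound can be evaluated on $n$ target outputs, simultaneously for all predictors and with no capacity term. The remainder is at most a constant times the expected loss between a fresh output and its nearest neighbor among $\Omega(n)$ others. Up to constant factors in its value and in $n$, this remainder is necessary for every output distribution. For bounded scalar outputs it is $O(1/n)$. The resulting rates in $n$ are minimax optimal for finite label sets and for cubes of every dimension.
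\end{abstract}

\section{Introduction}

Classical bounds for unsupervised domain adaptation~\cite{bendavid,mansour} compare the input distributions of a source domain and a target domain. Galanti and Wolf~\cite{gw} introduced Output-Side Domain Adaptation (ODA), where this comparison is impossible because no target input is observed. They map the target outputs back to the feature space with a learned pseudo-inverse, and measure a discrepancy there.

This approach charges the learner for every feature that cannot be recovered from the output. A price does not determine the features of a house, and a class label does not determine those of an image. The bound can therefore be large even when the two domains coincide and the predictor is perfect. It also concerns distributions rather than samples, and estimating it by uniform convergence brings in the capacities of the classifiers and of their pseudo-inverses.

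We replace the pseudo-inverse by a direct question about each output: by how much can the loss of our predictor exceed a multiple of the loss of a reference predictor, over all inputs that might have produced it? Averaging the answer gives the \emph{output discrepancy}. A duality argument from distributionally robust optimization shows that it yields the smallest valid bound (Thm.~\ref{thm:exact}). It implies the bound of~\cite{gw} (Cor.~\ref{cor:gw}), and it can vanish when that bound is of constant order.

Our main result is the sample version, Thm.~\ref{thm:main}. It holds for all predictors at once and assumes only that the loss is symmetric and obeys a factor triangle inequality. Its remainder depends on the output distribution alone. It leads to a learner that competes with the best learner that knows this distribution (Cor.~\ref{cor:learner}), and we prove matching lower bounds (Thms.~\ref{thm:lower1} and~\ref{thm:lower2}).

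The proof rests on a result about random matching (Lem.~\ref{lem:match}). If the points of one sample have slightly more than unit capacity, a second sample can be matched to them at the cost of a nearest-neighbor assignment, up to constants. This was known for uniform points in a cube. We prove it for every distribution on every space with such a loss.

\section{Preliminaries}

We recall the setting and the bound of~\cite{gw}, and then the work that is closest to our arguments.

\subsection{Output-side domain adaptation}

The input, feature and output spaces $\X,\F,\Y$ are standard Borel spaces. All predictors and the loss $\ell\geq0$ are Borel functions. We write $p\circ D$ for the image of a distribution $D$ under a map $p$, $D[\psi]$ for the mean of $\psi$ under $D$, and $R_D[h_1,h_2]=\E_{x\sim D}\,\ell(h_1(x),h_2(x))$.

The source and target domains are $(D_S,y_S)$ and $(D_T,y_T)$. Let $P$ and $Q$ be the corresponding distributions of input-output pairs, and let
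\[
R_Q[h]:=\E_{(x,t)\sim Q}\,\ell(h(x),t)=R_{D_T}[h,y_T].
\]
We also allow noisy outputs, that is, arbitrary $P$ and $Q$ on $\X\times\Y$. The output marginal of $Q$, called $D^y_T$ in~\cite{gw}, is denoted by $\nu$. The learner receives $m$ i.i.d.\ pairs from $P$ and $n$ i.i.d.\ outputs $t_1,\dots,t_n$ from $\nu$. Their empirical distributions are $P_m$ and $\nu_n$.

\paragraph{Assumptions} Our bounds use only the first of the following assumptions. The second is needed for the comparison with~\cite{gw}, where a hypothesis is $h=g\circ f$ with $f:\X\to\F$ in a class $\Hc_1$ and $g:\F\to\Y$ in a class $\Hc_2$, and pseudo-inverses $\Y\to\F$ come from a class $\Hc_2'$.

\begin{assumption}[Factor triangle inequality]\label{as:tri}
The loss is symmetric, and for some $K\geq1$ and all $t,t',t''$ we have $\ell(t,t'')\leq K[\ell(t,t')+\ell(t',t'')]$.
\end{assumption}

\begin{assumption}[Universal Lipschitzness]\label{as:lip}
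The loss is also defined on $\F$ and satisfies Assumption~\ref{as:tri} there. For some $L\geq1$, every $g\in\Hc_2\cup\Hc_2'$ satisfies $\ell(g(z),g(z'))\leq L\,\ell(z,z')$.
\end{assumption}

Symmetry is not listed in~\cite{gw}, but it is used in the proof given there. The symbol $\lesssim$ hides factors that depend only on $K$ and $L$.

\paragraph{Generalization bounds} The discrepancy of~\cite{mansour} is
$\disc_{\mathcal C}(D_1,D_2)=\sup_{g,g'\in\mathcal C}|R_{D_1}[g,g']-R_{D_2}[g,g']|$. The following is the bound that we improve.

\begin{theorem}[{\cite[Thm.~3]{gw}}]\label{thm:gw}
Under Assumptions~\ref{as:tri} and~\ref{as:lip}, all $h=g\circ f$ and $\hat g\in\Hc_2'$ satisfy $R_{D_T}[h,y_T]\lesssim\mathsf M+\mathsf U$, where
\begin{align*}
\mathsf M&=R_{D_S}[h,h_S^*]+R_\nu[g\circ\hat g,\Id]+\disc_{\Hc_2}(f\circ D_S,\hat g\circ\nu),\\
\mathsf U&=R_{D_S}[h_S^*,h_T^*]+R_{D_T}[h_T^*,y_T]
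+R_{\hat g\circ\nu}[\hat g_T\circ g_T^*,\Id]+R_{f\circ D_T}[\hat g_T\circ g_T^*,\Id].
\end{align*}
Here, $h_S^*$ and $h_T^*=g_T^*\circ f$ minimize the source and target risks over $\Hc_2\circ f$, and $\hat g_T\in\Hc_2'$ minimizes the sum of the last two terms.
\end{theorem}

We know of no later improvement of Thm.~\ref{thm:gw}. The discrepancy itself has been refined~\cite{mdd,localized,acuna}, and the role of invertibility has been studied~\cite{johansson}, in settings with target inputs. The moduli of transfer of Hanneke and Kpotufe~\cite{hk} sharpen many such measures, but they depend on the joint target distribution. Label shift analyses~\cite{tachet} assume that the conditional distribution of the features given the output is shared by the domains. We make no such assumption.

\subsection{Domain adaptation and optimal transport}

Exchanging a supremum over distributions for a pointwise supremum is the basic duality of transport-based robust optimization~\cite{blanchet,sinha}. Thm.~\ref{thm:exact} applies this known idea to ODA. Lee and Raginsky~\cite{lee} used it for conventional domain adaptation. The uniform sample bounds of~\cite{sinha,lee} have order $n^{-1/2}$ and involve covering numbers of the hypothesis class.

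One could avoid covering numbers by transporting $\nu$ to $\nu_n$. This costs order $n^{-1/2}$ even for two labels; see~\cite{weed} for general rates. We instead let the sample absorb slightly more than its mass, a relaxation that Wu et al.~\cite{wu} used for aligning domains. Akbarpour et al.~\cite{akbarpour} showed that excess supply reduces the matching cost to the nearest-neighbor order for uniform points on an interval, and Kanoria~\cite{kanoria} treated cubes. In general metric spaces, Maurer~\cite{maurer} bounded the generalization of smooth functions that vanish on the sample through the mass lying far from it. Our functions need not vanish on the sample, so we must control the load on each sample point. To our knowledge, the distribution-free Lem.~\ref{lem:match} is new.

\section{Output-side adaptation without inverses}

Every adaptation bound contains an unmeasurable term, which expresses that some predictor suits both domains. We describe such terms in a form that includes those of~\cite{bendavid} and~\cite{gw}.

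A \emph{reference} is a pair $\theta=(p,u)$ of a predictor $p:\X\to\Y$ and a Borel penalty $u:\X\to[0,\infty)$. Put
\[
c_\theta(x,t)=\ell(p(x),t)+u(x),\qquad b_\theta(t)=\inf_{x}c_\theta(x,t).
\]
We consider only references with $\nu[b_\theta]<\infty$. Any other reference has $Q[c_\theta]=\infty$ for every target with output marginal $\nu$, and is of no use.

\begin{definition}[Output discrepancy]\label{def:odisc}
Let $\Theta$ be a nonempty set of references, let $a:\Theta\to[0,\infty)$ assign a price to each, and let $\beta>0$. For $h:\X\to\Y$, define
\begin{align*}
\phi^\beta_{h,\theta}(t)&=\sup_{x\in\X}\big\{\ell(h(x),t)-\beta c_\theta(x,t)\big\},\\
\odisc_\beta(h;\nu,a)&=\sup_{\theta\in\Theta}\big\{\nu[\phi^\beta_{h,\theta}]-\beta a(\theta)\big\},\\
\lambda_a(Q)&=\inf_{\theta\in\Theta}\big\{a(\theta)+Q[c_\theta]\big\}.
\end{align*}
\end{definition}

The simplest choice is $\Theta=\{(p,0):p\in\Hc\}$ for a hypothesis class $\Hc$, with $a(\theta)=P[c_\theta]$. Then $\lambda_a$ is the ideal joint risk of~\cite{bendavid}, no invertibility term appears, and the output discrepancy is determined by $h$, $P$ and $\nu$.

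We use the following selection theorem~\cite[Props.~7.47 and~7.50]{bs}. If $G$ is a real Borel function on $\X\times\Y$, then $G^*(t)=\sup_xG(x,t)$ is universally measurable, and for each $\epsilon>0$ there is a universally measurable map $x(\cdot)$ with $G(x(t),t)\geq\min\{G^*(t)-\epsilon,1/\epsilon\}$. Since $\phi^\beta_{h,\theta}\geq-\beta b_\theta$, the mean $\nu[\phi^\beta_{h,\theta}]$ is well defined in $(-\infty,\infty]$.

\subsection{Generalization bounds}

\begin{theorem}\label{thm:exact}
For every loss, every $h:\X\to\Y$ and every $Q$ with output marginal $\nu$,
\begin{equation}\label{eq:pop}
R_Q[h]\leq\odisc_\beta(h;\nu,a)+\beta\lambda_a(Q).
\end{equation}
Moreover, $\odisc_\beta(h;\nu,a)=\sup_Q\{R_Q[h]-\beta\lambda_a(Q)\}$, where $Q$ ranges over the distributions with output marginal $\nu$ and $\lambda_a(Q)<\infty$.
\end{theorem}

\begin{proof}
The suprema over $Q$ and $\theta$ commute. It therefore suffices to show, for each $\theta$, that
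\begin{equation}\label{eq:dual}
\sup_{Q:\,Q[c_\theta]<\infty}\big\{R_Q[h]-\beta Q[c_\theta]\big\}=\nu[\phi^\beta_{h,\theta}].
\end{equation}
Let $G(x,t)=\ell(h(x),t)-\beta c_\theta(x,t)$. Integrating $G(x,t)\leq\phi^\beta_{h,\theta}(t)$ gives one inequality.

For the other, let $\psi_\epsilon=\min\{\phi^\beta_{h,\theta}-\epsilon,1/\epsilon\}$, which is $\nu$-integrable. By the selection theorem, there are maps $x_0,x_1$ with $c_\theta(x_0(t),t)\leq b_\theta(t)+1$ and $G(x_1(t),t)\geq\psi_\epsilon(t)$. Let $S_N=\{t:c_\theta(x_1(t),t)\leq N\}$. Draw $t\sim\nu$, and pair it with $x_1(t)$ if $t\in S_N$ and with $x_0(t)$ otherwise. The resulting $Q$ has $Q[c_\theta]<\infty$ and
\[
Q[G]\geq\int_{S_N}\psi_\epsilon\,d\nu-\beta\int_{\Y\setminus S_N}(b_\theta+1)\,d\nu.
\]
Letting $N\to\infty$ by dominated convergence, and then $\epsilon\to0$ by monotone convergence, proves Eq.~\ref{eq:dual}.
\end{proof}

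Suppose that a bound $R_Q[h]\leq B+\beta\lambda_a(Q)$ holds for all targets, with $B$ computed from $h$, the source and $\nu$. Then $B\geq\odisc_\beta(h;\nu,a)$, whichever divergence was used to construct it. Likewise, $\inf_h\odisc_\beta(h;\nu,a)$ is the exact minimax value of $R_Q[h]-\beta\lambda_a(Q)$ for a deterministic learner that knows $P$ and $\nu$. The extremal targets may have noisy outputs. They can be made deterministic if the input has a spare coordinate, ignored by $h$ and by the references, in which to store $t$.

We next show that the two parts of Eq.~\ref{eq:pop} are separately dominated by the two parts of Thm.~\ref{thm:gw}.

\begin{corollary}\label{cor:gw}
In the setting of Thm.~\ref{thm:gw} with $\mathsf U<\infty$, associate with each $(g',\bar g)\in\Hc_2\times\Hc_2'$ the reference and price
\[
p=g'\circ f,\qquad u(x)=\ell\big(\bar g(p(x)),f(x)\big),\qquad
a(\theta)=K^2R_{D_S}[h_S^*,p]+R_{\hat g\circ\nu}[\bar g\circ g',\Id],
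\]
omitting those of infinite price. For $\beta=K^3L^2$,
\[
\odisc_\beta(h;\nu,a)\leq2K^5L^2\,\mathsf M,\qquad \beta\lambda_a(Q)\leq K^5L^2\,\mathsf U.
\]
\end{corollary}

\begin{proof}
Fix $x$ and $t$, and let $z=f(x)$ and $w=\hat g(t)$. By Assumptions~\ref{as:tri} and~\ref{as:lip},
\begin{align*}
\ell(g(z),t)&\leq KL\,\ell(z,w)+K\ell(g(w),t),\\
\ell(z,w)&\leq K^2\big[u(x)+L\ell(g'(z),t)+L\ell(t,g'(w))+\ell(\bar g(g'(w)),w)\big],\\
\ell(t,g'(w))&\leq K\big[\ell(g(w),t)+\ell(g(w),g'(w))\big].
\end{align*}
The second line follows the chain $z,\ \bar g(g'(z)),\ \bar g(t),\ \bar g(g'(w)),\ w$. After substitution, the terms that involve $x$ total at most $\beta c_\theta(x,t)$. Hence,
\begin{equation}\label{eq:point}
\phi^\beta_{h,\theta}(t)\leq\beta\big[\ell(\bar g(g'(w)),w)+K\ell(g(w),g'(w))+2K\ell(g(w),t)\big].
\end{equation}
By the definition of discrepancy and Assumption~\ref{as:tri},
\[
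R_{\hat g\circ\nu}[g,g']\leq\disc_{\Hc_2}(f\circ D_S,\hat g\circ\nu)+KR_{D_S}[h,h_S^*]+KR_{D_S}[h_S^*,p].
\]
Integrating Eq.~\ref{eq:point} and subtracting $\beta a(\theta)$ gives the first claim. The choice $(g',\bar g)=(g_T^*,\hat g_T)$ gives the second.
\end{proof}

The freedom to take $u=0$ makes the improvement strict. Let $\X=\F=[0,2]\times[0,1]$, $\Hc_1=\{\Id\}$ and $\Y=[0,3]$, with the Euclidean distance as the loss. Let $\Hc_2$ consist of the maps
\[
g_\tau(z)=z_1+\tau z_2\max\{z_1-1,0\},\qquad\tau\in[0,1].
\]
In both domains, let $z$ be uniform on $[0,1]^2$ with output $z_1$. Since $z_2$ is independent of the output, the last term of $\mathsf U$ is at least $1/4$, whatever $\Hc_2'$ is. Now take the references $(g_\tau,0)$ at price zero. For $t\leq1$ we have $|g_\tau(z)-t|\leq2|g_{\tau'}(z)-t|$ for all $z,\tau,\tau'$, because the maps agree when $z_1\leq1$, and both distances lie in $[z_1-t,2(z_1-t)]$ otherwise. Thus Eq.~\ref{eq:pop} with $\beta=2$ certifies zero risk for every $g_\tau$. The outputs are essential here. The two targets concentrated at $z=(2,1)$, with outputs $2$ and $3$, also have $\lambda_a=0$, and every predictor has risk at least $1/2$ on one of them.

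\section{Adaptation from finitely many outputs}

From now on, Assumption~\ref{as:tri} is in force. We fix $\eta\in(0,1]$ and put
\[
A=1+\eta,\qquad\kappa=K^2(1+A^2)-1,\qquad k=\max\{1,\lfloor\eta^2n/440\rfloor\}.
\]
Note that $\kappa\geq K^2A^2$, and that $\kappa=(1+\eta)^2$ for a metric loss.

\begin{definition}[Nearest-neighbor loss]
For i.i.d.\ $T_0,\dots,T_k\sim\nu$, let $\delta_k(\nu)=\E\min_{1\leq i\leq k}\ell(T_0,T_i)$.
\end{definition}

\begin{definition}[Matching cost]
For finitely supported distributions $\mu,\mu'$ on $\Y$, let $W(\mu,\mu')$ be the minimum of $\pi[\ell]$ over distributions $\pi$ on $\Y\times\Y$ whose first marginal is $\mu$ and whose second marginal is at most $A\mu'$.
\end{definition}

\subsection{Matching with excess capacity}

Sending each point to its nearest neighbor may overload a few points, and without a dimension assumption there is no bound on this load. We will match within nested cells whose cardinalities, rather than diameters, are prescribed.

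A \emph{$K$-distance} on a finite set is a nonnegative function of pairs that vanishes on the diagonal and satisfies Assumption~\ref{as:tri}. The first lemma is the greedy clustering step used for $k$-median rounding in~\cite{cgts}.

\begin{lemma}\label{lem:gather}
Let $d$ be a $K$-distance on $I$. Suppose that, for each $i\in I$, the ball $\{i':d(i,i')\leq r(i)\}$ has at least $s\geq1$ elements. Then there is a map $v:I\to I$ such that $d(i,v(i))\leq2Kr(i)$, every nonempty fiber of $v$ has at least $s$ elements, and $v(i)$ depends on $i$ only through $d(i,\cdot)$.
\end{lemma}

\begin{proof}
Scan $I$ in nondecreasing order of $r$. Declare $i$ a center if no earlier center is within distance $2Kr(i)$. Let $v(i)$ be the nearest center, with ties broken by a fixed order. The first and last claims follow. Distinct centers $e,e'$ satisfy $d(e,e')>2K\max\{r(e),r(e')\}$. If $d(e,i)\leq r(e)$, then $d(i,e')\geq d(e,e')/K-d(e,i)>r(e)$. Hence the fiber of $e$ contains the ball of $e$.
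\end{proof}

Let $|I|=2n$ and $s_j=3^j\lceil54/\eta^2\rceil$, and let $J$ be the least $j\geq0$ with $2s_j>n$. Denote by $r_s(i)$ the $s$-th smallest of the numbers $d(i,i')$, $i'\in I$. Put
\[
\sigma_j=\min\{2s_j,n+1\},\qquad\rho_j=\sum_{i\in I}r_{\sigma_j}(i),\qquad\Gamma=16K^5.
\]

\begin{lemma}\label{lem:nested}
There are partitions $\Pi_0,\dots,\Pi_J=\{I\}$, each refining the next, and maps $w_j:I\to I$ that are constant on the cells of $\Pi_j$, with the following properties. For $j<J$, all cells of $\Pi_j$ have size in $[s_j,3s_j)$. For $j\leq J$,
\[
E_j:=\sum_{i\in I}d(i,w_j(i))\leq2\Gamma^{j+1}\rho_j.
\]
\end{lemma}

\begin{proof}
Start from the partition $\Pi_{-1}$ into singletons, with $w_{-1}=\Id$ and $E_{-1}=0$. Let $0\leq j<J$ and write $w=w_{j-1}$. By Lem.~\ref{lem:gather} with the radii $r_{2s_j}$, there is a map $v$ with $\sum_id(i,v(i))\leq2K\rho_j$, such that the fiber $V(i)$ containing $i$ has at least $2s_j$ elements.

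These fibers may cut the cells of $\Pi_{j-1}$, so we cluster a second time. Define the $K$-distance and the radii
\[
d'(i,i')=d(w(i),w(i')),\qquad r'(i)=\frac2{|V(i)|}\sum_{i'\in V(i)}d'(i,i').
\]
By Markov's inequality, the $d'$-ball of radius $r'(i)$ around $i$ contains at least half of $V(i)$, and so at least $s_j$ elements. Let $e(i)=d(i,w(i))+d(i,v(i))$. For $i'\in V(i)$, the chain $w(i),i,v(i),i',w(i')$ gives $d'(i,i')\leq K^2[e(i)+e(i')]$. Summing fiber by fiber,
\[
\sum_ir'(i)\leq4K^2\sum_ie(i)\leq4K^2(E_{j-1}+2K\rho_j).
\]
Apply Lem.~\ref{lem:gather} to $d'$ and $r'$ to obtain $v'$, and let $w_j=w\circ v'$. Since $d(i,w_j(i))\leq K[d(i,w(i))+2Kr'(i)]$,
\[
E_j\leq KE_{j-1}+8K^4(E_{j-1}+2K\rho_j)\leq\Gamma(E_{j-1}+\rho_j).
\]
The sequence $\rho_j$ is nondecreasing, so $E_j\leq(\Gamma+\dots+\Gamma^{j+1})\rho_j\leq2\Gamma^{j+1}\rho_j$.

The function $d'(i,\cdot)$ is the same for all $i$ in a cell of $\Pi_{j-1}$. Hence each nonempty fiber of $v'$ is a union of such cells. It has at least $s_j$ elements, and each of its cells has at most $s_j$. Within a fiber, collect cells into groups, closing a group as soon as its size reaches $s_j$, and add any remainder to the last closed group. These groups have sizes in $[s_j,3s_j)$ and form $\Pi_j$. Different groups may share a value of $w_j$.

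Finally, apply Lem.~\ref{lem:gather} with the radii $r_{n+1}$. Since $|I|=2n$, there is only one nonempty fiber. This gives a constant map $w_J$ with $E_J\leq2K\rho_J$.
\end{proof}

\begin{lemma}\label{lem:match}
Let $\nu_n$ and $\nu_n'$ be the empirical distributions of two independent samples of size $n$ from any distribution $\nu$. Then,
\[
\E\,W(\nu_n',\nu_n)\leq C_K\,\delta_k(\nu),\qquad\text{where }C_K=192K\sum_{j\geq0}\Gamma^{j+1}e^{-3^j/2}<\infty.
\]
\end{lemma}

\begin{proof}
Draw i.i.d.\ points $T_i\sim\nu$ for $i\in I=\{1,\dots,2n\}$. Independently, color a uniformly random half of $I$ red and the rest blue. The red and blue points realize $\nu_n$ and $\nu_n'$. Let $d(i,i')=\ell(T_i,T_{i'})$ for $i\neq i'$, and $d(i,i)=0$. Condition on the points and take the partitions of Lem.~\ref{lem:nested}, which do not depend on the colors.

Give each blue point mass $1$ and each red point capacity $A$. As in multiscale transport bounds~\cite{weed}, we proceed from fine cells to coarse ones. At stage $j=0,\dots,J$, within each cell of $\Pi_j$, send remaining mass to remaining capacity until one of them is exhausted. Call a cell \emph{overfull} if it has more than $A$ times as many blue points as red points. After stage $j$, only overfull cells of $\Pi_j$ retain mass. In particular, no mass remains after stage $J$.

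In an overfull cell, the fraction of red points is below $1/(2+\eta)\leq1/2-\eta/6$. Hoeffding's inequality~\cite{hoeffding} states that the mean of $s$ draws without replacement from a population in $[0,1]$ falls at least $\epsilon$ below its expectation with probability at most $e^{-2s\epsilon^2}$. Thus, for $j\geq1$, a given cell of $\Pi_{j-1}$ is overfull with probability at most $e^{-\eta^2s_{j-1}/18}\leq e^{-3^j}$. A cell of $\Pi_j$ has fewer than $4s_j$ elements, also when $j=J$, and so contains at most $12$ cells of $\Pi_{j-1}$. The probability that it is used at stage $j$ is therefore at most $12e^{-3^j}$. This holds trivially for $j=0$.

A unit sent from $i$ to $i'$ at stage $j$ costs at most $K[d(i,w_j(i))+d(i',w_j(i'))]$. Each point sends or receives at most two units. Averaging over the colors,
\begin{equation}\label{eq:cond}
\E[W(\nu_n',\nu_n)\mid T_1,\dots,T_{2n}]\leq\frac{24K}n\sum_{j=0}^Je^{-3^j}E_j\leq\frac{48K}n\sum_{j=0}^J\Gamma^{j+1}e^{-3^j}\rho_j.
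\end{equation}

It remains to bound $\E\rho_j=2n\,\E r_{\sigma_j}(1)$. Let $S$ be a uniformly random $k$-subset of $I\setminus\{1\}$, independent of the points, so that $\delta_k(\nu)=\E\min_{i\in S}d(1,i)$. Order $I\setminus\{1\}$ by distance from $1$. If $S$ avoids the first $\sigma_j-2$ indices, the minimum is at least $r_{\sigma_j}(1)$. Given the points, this has probability
\[
q_j=\prod_{l=0}^{k-1}\Big(1-\frac{\sigma_j-2}{2n-1-l}\Big).
\]
If $k=1$, then $q_j\geq1/2$, because $\sigma_j\leq n+1$. Otherwise $k\leq\eta^2n/440$, each denominator is at least $3n/2$, and each fraction is at most $\min\{2/3,2s_j/n\}$. Since $1-x\geq e^{-2x}$ on $[0,2/3]$ and $s_j\leq55\cdot3^j/\eta^2$, we get $q_j\geq e^{-4ks_j/n}\geq e^{-3^j/2}$. In both cases,
\begin{equation}\label{eq:rho}
\E\rho_j\leq4n\,e^{3^j/2}\,\delta_k(\nu).
\end{equation}
The lemma follows from Eqs.~\ref{eq:cond} and~\ref{eq:rho}.
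\end{proof}

\subsection{Generalization bounds}

The functions $\phi^\beta_{h,\theta}$ inherit regularity in $t$ from the loss, however irregular $h$ and $\theta$ are. They can be negative, which is why the next lemma uses matchings in both directions.

\begin{lemma}\label{lem:transfer}
For all finitely supported $\mu,\mu'$, all $h,\theta$ and all $\beta>0$,
\[
\mu[\phi^{\kappa\beta}_{h,\theta}]\leq KA\,\mu'[\phi^\beta_{h,\theta}]+K(1+2K\beta)\big(W(\mu,\mu')+W(\mu',\mu)\big).
\]
\end{lemma}

\begin{proof}
We omit the subscripts and may assume that $\mu'[\phi^\beta]<\infty$. By Assumption~\ref{as:tri}, $\ell(h(x),t)\leq K\ell(h(x),t')+K\ell(t,t')$ and $c(x,t')\leq Kc(x,t)+K\ell(t,t')$ for all $x,t,t'$. Consequently,
\begin{align}
\phi^{K^2\beta}(t)&\leq K\phi^\beta(t')+(K+K^2\beta)\ell(t,t'),\label{eq:reg1}\\
b(t)&\leq Kb(t')+K\ell(t,t').\label{eq:reg2}
\end{align}
Add $\beta$ times Eq.~\ref{eq:reg2} to Eq.~\ref{eq:reg1}, and integrate against an optimal plan for $W(\mu,\mu')$. Since $\phi^\beta+\beta b\geq0$, the second marginal may be replaced by $A\mu'$. This gives
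\[
\mu[\phi^{K^2\beta}]+\beta\mu[b]\leq KA\,\mu'[\phi^\beta]+KA\beta\,\mu'[b]+K(1+2K\beta)W(\mu,\mu').
\]
Integrating Eq.~\ref{eq:reg2} against an optimal plan for $W(\mu',\mu)$ gives $\mu'[b]\leq KA\mu[b]+KW(\mu',\mu)$. As $A\leq2$, the right side of the claimed inequality is at least
\[
\mu\big[\phi^{K^2\beta}-(K^2A^2-1)\beta b\big].
\]
Finally, $c\geq b$ implies $\phi^{\kappa\beta}\leq\phi^{K^2\beta}-(K^2A^2-1)\beta b$.
\end{proof}

\begin{theorem}[Output-side bound]\label{thm:main}
Let Assumption~\ref{as:tri} hold. For every $\nu$, $n$ and $\eta$ there is a function $\Xi=\Xi(t_1,\dots,t_n)\geq0$ with
\[
\E\,\Xi\leq2C_K\,\delta_k(\nu)
\]
such that the following holds. For every sample, every target $Q$ with output marginal $\nu$, every $h:\X\to\Y$, every reference $\theta$ and every $\beta>0$,
\begin{equation}\label{eq:main1}
R_Q[h]\leq\frac{KA}n\sum_{j=1}^n\phi^\beta_{h,\theta}(t_j)+\kappa\beta\,Q[c_\theta]+K(1+2K\beta)\,\Xi.
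\end{equation}
Consequently, for all $\Theta$ and $a$, which may depend on the data,
\begin{equation}\label{eq:main2}
R_Q[h]\leq KA\,\odisc_\beta(h;\nu_n,a)+\kappa\beta\,\lambda_a(Q)+K(1+2K\beta)\,\Xi.
\end{equation}
\end{theorem}

\begin{proof}
Let $\Xi$ be the mean of $W(\nu_n',\nu_n)+W(\nu_n,\nu_n')$ over an independent sample $\nu_n'$. Lem.~\ref{lem:match} bounds $\E\,\Xi$. Apply Lem.~\ref{lem:transfer} to $\nu_n'$ and $\nu_n$ in both orders, and integrate over $\nu_n'$ with everything else fixed:
\begin{align}
\nu[\phi^{\kappa\beta}_{h,\theta}]&\leq KA\,\nu_n[\phi^\beta_{h,\theta}]+K(1+2K\beta)\,\Xi,\label{eq:forward}\\
\nu_n[\phi^{\kappa\beta}_{h,\theta}]&\leq KA\,\nu[\phi^\beta_{h,\theta}]+K(1+2K\beta)\,\Xi.\label{eq:back}
\end{align}
Eq.~\ref{eq:main1} follows from Eq.~\ref{eq:forward} and from Eq.~\ref{eq:dual} with $\kappa\beta$ in place of $\beta$. For Eq.~\ref{eq:main2}, use $\nu_n[\phi^\beta_{h,\theta}]\leq\odisc_\beta(h;\nu_n,a)+\beta a(\theta)$ and $KA\leq\kappa$, and take the infimum over $\theta$.
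\end{proof}

The usual median-of-means device gives high confidence. Split the outputs into an odd number $B$ of equal blocks, and let $k'$ be the value of $k$ for one block. By the Markov and Hoeffding inequalities, with probability at least $1-e^{-B/8}$ most blocks have $\Xi\leq8C_K\delta_{k'}(\nu)$. On this event, Eq.~\ref{eq:main1} holds for all $h,\theta,\beta$, with the median of the block averages in place of the average and $8C_K\delta_{k'}(\nu)$ in place of $\Xi$.

Thm.~\ref{thm:main} also strengthens Thm.~\ref{thm:gw} in its own terms. The source and output distributions can be replaced by the samples, with no dependence on the capacities of $\Hc_1$, $\Hc_2$ or $\Hc_2'$.

\begin{corollary}\label{cor:empirical}
Let Assumptions~\ref{as:tri} and~\ref{as:lip} hold, and let $\hat D_S$ be the empirical distribution of the source inputs. Simultaneously for all $h=g\circ f$, $g'\in\Hc_2$ and $\hat g,\bar g\in\Hc_2'$,
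\begin{align*}
R_{D_T}[h,y_T]\lesssim{}&R_{\hat D_S}[h,g'\circ f]+R_{\nu_n}[g\circ\hat g,\Id]+\disc_{\Hc_2}(f\circ\hat D_S,\hat g\circ\nu_n)\\
&+R_{D_T}[g'\circ f,y_T]+R_{\hat g\circ\nu_n}[\bar g\circ g',\Id]+R_{f\circ D_T}[\bar g\circ g',\Id]+\Xi.
\end{align*}
\end{corollary}

\begin{proof}
Insert Eq.~\ref{eq:point} into Eq.~\ref{eq:main1}, and bound $R_{\hat g\circ\nu_n}[g,g']$ by the sum of the first and third terms.
\end{proof}

We now turn the bound into a learning rule. Fix $\beta$, a set of predictors $\mathcal G$, and a set $\Theta$ with finite prices $a(\theta)=P[c_\theta]$. Let $\hat a(\theta)=P_m[c_\theta]$, and put
\[
\hat h\in\arg\min_{h\in\mathcal G}\odisc_{\kappa\beta}(h;\nu_n,\hat a),\qquad
\zeta=\sup_{\theta\in\Theta}\max\{a(\theta)-A\hat a(\theta),0\}.
\]
We assume that $R_Q[\hat h]$ and $\zeta$ are measurable. Using an $\epsilon$-minimizer adds $KA\epsilon$ to the next bound.

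\begin{corollary}\label{cor:learner}
For a constant $C_K'$ that depends only on $K$,
\[
\E R_Q[\hat h]\leq K^2A^2\inf_{h\in\mathcal G}\odisc_\beta(h;\nu,a)+\kappa^2\beta\lambda_a(Q)+K^2A^2\beta\,\E\zeta+C_K'(1+\beta)\,\delta_k(\nu).
\]
\end{corollary}

\begin{proof}
By Eq.~\ref{eq:main2} and the choice of $\hat h$, for fixed $h\in\mathcal G$ and $\theta\in\Theta$,
\[
R_Q[\hat h]\leq KA\,\odisc_{\kappa\beta}(h;\nu_n,\hat a)+\kappa^2\beta\big(\hat a(\theta)+Q[c_\theta]\big)+K(1+2K\kappa\beta)\,\Xi.
\]
By Eq.~\ref{eq:back} and the inequality $\kappa\hat a\geq KA^2\hat a\geq KA(a-\zeta)$,
\[
\odisc_{\kappa\beta}(h;\nu_n,\hat a)\leq KA\big(\odisc_\beta(h;\nu,a)+\beta\zeta\big)+K(1+2K\beta)\,\Xi.
\]
Take expectations, use $\E\hat a(\theta)=a(\theta)$ and $\kappa\leq5K^2$, and optimize over $h$ and $\theta$.
\end{proof}

For a metric loss, the first two terms are those of the optimal bound of Thm.~\ref{thm:exact}, multiplied by $(1+\eta)^2$ and $(1+\eta)^4$. The term $\E\zeta$ is the ordinary relative deviation of supervised learning on the source, and it is the only place where capacity enters. It disappears if $P$ is known and we take $\hat a=a$.

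\section{Lower bounds}

In this section we also assume that $\ell(t,t)=0$, and we fix $\beta\geq2K$. We first show that the remainder of Thm.~\ref{thm:main} is necessary for each individual output distribution.

\begin{theorem}\label{thm:lower1}
Let $\nu$ be arbitrary, let $\X=\Y$, and let $Q$ be the distribution of $(t,t)$ for $t\sim\nu$. Suppose that constants $A_1,A_2\geq0$ and a measurable function $\Xi'$ of the sample satisfy
\[
R_Q[h]\leq A_1\nu_n[\phi^\beta_{h,\theta}]+A_2Q[c_\theta]+\Xi'\qquad\text{for all }h\text{ and }\theta.
\]
Then $\E\,\Xi'\geq\delta_n(\nu)$.
\end{theorem}

\begin{proof}
Take $\theta=(\Id,0)$, so that $Q[c_\theta]=0$. Let $h(x)$ be the first sample point that minimizes $\ell(\cdot,x)$. By Assumption~\ref{as:tri},
\[
\ell(h(x),t_j)\leq K[\ell(h(x),x)+\ell(x,t_j)]\leq2K\ell(x,t_j).
\]
Thus $\phi^\beta_{h,\theta}(t_j)\leq0$ for all $j$, and $\Xi'\geq R_Q[h]$. The mean of $R_Q[h]$ is $\delta_n(\nu)$.
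\end{proof}

The next theorem concerns learners rather than bounds. In its instances, all terms of Cor.~\ref{cor:learner} vanish except the last.

\begin{theorem}\label{thm:lower2}
Let $1\leq N\leq n$ and $\gamma>0$. Suppose that $\Y$ contains $2N+1$ points $o$ and $o_{i,0},o_{i,1}$, $1\leq i\leq N$, with pairwise losses at least $\gamma$ and with $\ell(o_{i,0},o_{i,1})=\gamma$. Then there are a finite class $\Hc$ and a source $P$ with the following property, where $\Theta=\Hc\times\{0\}$ and $a(\theta)=P[c_\theta]$. For every randomized learner that knows $P$ and receives $n$ target outputs, some deterministic target satisfies
\[
\lambda_a(Q)=\min_{h\in\Hc}\odisc_\beta(h;\nu,a)=0,\qquad\E R_Q[\hat h]\geq\frac{N\gamma}{2eK(n+1)}.
\]
\end{theorem}

\begin{proof}
Let $\X=\{0,\dots,N\}$. For $\omega\in\{0,1\}^N$, let $p_\omega(0)=o$ and $p_\omega(i)=o_{i,\omega_i}$. These maps form $\Hc$. The source is concentrated at $(0,o)$, so all prices vanish. The target $Q_\omega$ gives mass $1/(n+1)$ to each input $i\geq1$ and the rest to $0$, and is labeled by $p_\omega$. Hence $\lambda_a(Q_\omega)=0$.

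Let $t=p_\omega(i)$ and let $\omega'$ be arbitrary. If $x=i$, then $\ell(p_\omega(x),t)=0$. If $x\neq i$, then
\[
\ell(p_\omega(x),t)\leq K[\gamma+\ell(p_{\omega'}(x),t)]\leq2K\ell(p_{\omega'}(x),t).
\]
So the output discrepancy of $p_\omega$ is at most zero. By Eq.~\ref{eq:pop}, that of every predictor is at least zero.

Now draw $\omega$ uniformly. An input $i\geq1$ is absent from the $n$ target draws with probability $(1-1/(n+1))^n\geq1/e$. Conditionally on this event, $\omega_i$ is uniform and independent of $\hat h(i)$. Since $\ell(t,o_{i,0})+\ell(t,o_{i,1})\geq\gamma/K$ for all $t$, the conditional mean loss at $i$ is at least $\gamma/(2K)$. Summing over $i$ proves the bound on average over $\omega$, and hence for some $\omega$.
\end{proof}

\begin{corollary}\label{cor:rates}
Fix $\eta$ and $\beta$. In each of the following cases, the last term of Cor.~\ref{cor:learner} is at most of the stated order for every $\nu$. No learner attains a smaller order uniformly over hypothesis classes and targets.
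\begin{itemize}
\item For the zero-one loss on $q\geq3$ labels, the order is $\min\{1,q/n\}$.
\item For $\Y=[0,1]^{d_2}$ and $\ell(t,t')=\|t-t'\|_\infty^\alpha$ with $\alpha>0$, the order is $n^{-\min\{1,\alpha/d_2\}}$, with constants that depend on $\alpha$ and $d_2$.
\end{itemize}
\end{corollary}

\begin{proof}
For the zero-one loss, $\delta_k(\nu)=\sum_t\nu(t)(1-\nu(t))^k\leq\min\{1,q/(k+1)\}$. Thm.~\ref{thm:lower2} applies with $\gamma=1$ and $N=\min\{n,\lfloor(q-1)/2\rfloor\}$.

For the cube, we use the standard packing argument~\cite{biau}. Let $\Delta_0,\dots,\Delta_k\leq1$ be the nearest-neighbor distances among $k+1$ points. The open cubes of side $\Delta_i$ centered at these points are disjoint and lie in a cube of side $2$. Hence $\sum_i\Delta_i^{d_2}\leq2^{d_2}$. By exchangeability, and by Jensen's inequality when $\alpha<d_2$,
\[
\delta_k(\nu)\leq\big(2^{d_2}/(k+1)\big)^{\min\{1,\alpha/d_2\}}.
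\]
In Thm.~\ref{thm:lower2}, three equally spaced points on an edge give $N=1$ and $\gamma=2^{-\alpha}$, and thus order $1/n$. Next, take the coarsest regular grid with an even number of points per side and at least $2n+2$ points, and pair adjacent points along the first axis. This gives $N=n$ and $\gamma$ of order $n^{-\alpha/d_2}$.
\end{proof}

For example, when the outputs are bounded prices and the loss is absolute or squared, seeing only $n$ target prices costs $O(1/n)$, regardless of the input dimension and the hypothesis class.

\section{Conclusion}

Output-side adaptation can be analyzed without pseudo-inverses or Lipschitz classes. For a given unmeasurable term, the output discrepancy is the smallest valid bound. Up to multiplicative constants, the number of outputs needed to use it is governed by the nearest-neighbor loss of the output distribution.

These results are statistical. We have not optimized $C_K$, and the suprema in Def.~\ref{def:odisc} may be hard to compute. Any tractable upper bound on them, such as Eq.~\ref{eq:point}, can be inserted into Thm.~\ref{thm:main} with the same remainder.

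\end{document}
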